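\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The sharp growth rate of the error of sequential linear regression imputation when patients miss visits and return}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential linear regression (SLR) is a fast way to carry out reference based conditional mean imputation in longitudinal trials. It fills in missed visits in time order and never revises an imputed value, even if the patient later returns. We ask how much error can accumulate in this way. Suppose that the true regression coefficients are used and that the outcome covariance matrix has eigenvalues in $[1/\kappa,1]$. We prove that, for a patient who returns $g$ times, the worst-case mean squared error at the final visit has exact order $\Gamma(\kappa)^g$. Here $\Gamma(\kappa)=\kappa/16+1/2+O(1/\kappa)$ is the reciprocal of the modular lambda function at nome $1/\kappa$. It exceeds one for every $\kappa>1$, so exponential growth is possible under arbitrarily weak correlation. The same rate governs the worst-case asymptotic null variance of the jump to reference estimator in a normal model where only off-treatment visits are missed, attendance and discontinuation are non-informative, and a positivity condition holds. Conditioning on all observed outcomes keeps that variance bounded. For stationary outcomes with spectral density between $1$ and $\kappa$, the sharp growth rate of the imputation mean squared error is $\coth^2\{\pi^2/(2\log\kappa)\}$ per visit. Both rates are attained by missing every other visit.
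\end{abstract}

\section{Introduction}
Trials that target a treatment policy estimand try to keep measuring patients after they stop their assigned treatment. Such follow-up is seldom complete, and a patient may attend some off-treatment visits while skipping others. Reference based imputation \cite{Carpenter} supplies the missing outcomes from an assumption that ties them to the control arm, such as jump to reference (J2R) or copy increments in reference (CIR). Ways of using partially observed off-treatment data are developed in \cite{Drury,Cro,Nansereko}, and frequentist variance estimation is discussed in \cite{Bartlett,Nordland}.

Conditional mean imputation (CMI) from a mixed model for repeated measures (MMRM) gives a deterministic version of this analysis \cite{Wolbers}. To avoid refitting an MMRM in every jackknife sample, Yiu \cite{Yiu} proposed CMI by sequential linear regression (SLR). Each missing outcome is predicted from all earlier outcomes, whether observed or imputed. In the simulations and application of \cite{Yiu}, where returns after a missed visit were uncommon, the two methods agreed closely. It is at such returns that they differ: the new measurement carries information about the skipped visit, and SLR leaves the old imputed value in place. The next regression is then applied to a history whose parts need not fit together.

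Related recursions are used in the linear increments approach \cite{Aalen}. The conditions for consistency of that approach under non-monotone missingness, and its relation to multivariate normal estimation, are examined in \cite{Seaman}. The closest work that we know of is in control engineering. Albertos, Sanchis and Sala \cite{Albertos} study a difference equation in which unavailable outputs are replaced by their predictions, and they analyse its stability for a given time-invariant model under periodic sampling. The possibility that such a predictor is unstable is therefore not new. We are not aware of a sharp bound on the instability in terms of the covariance matrix, or of a study of its effect on a trial estimator.

In this article we ask how much each return can cost. With the true regression coefficients, we find the exact worst-case exponential rate over all attendance patterns and all unstructured covariance matrices with condition number at most $\kappa$. We show that the rate passes to the treatment effect estimator in a correctly specified model where that estimator is consistent. We also find the exact, smaller, rate for stationary outcomes.

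Sections 2 and 3 give the setting and assumptions, and Section 4 recalls the SLR estimator. The results are stated in Section 5 and proved in Section 6. Section 7 compares SLR with imputation from an MMRM, Section 8 gives numerical values, and Section 9 discusses limitations.

\section{Setting}
A trial has $n$ independent and identically distributed patients. Each is assigned to the active arm ($Z=1$) or the control arm ($Z=0$) with probability $1/2$. The outcomes are $\bm Y=(Y_0,\ldots,Y_M)^T$, where $Y_0$ is the baseline value, and there are no other covariates. Let $D\in\{1,\ldots,M+1\}$ be the first visit off treatment, with $D=M+1$ for a patient who never discontinues. Let $S\subseteq\{1,\ldots,M\}$ be the set of missed visits. The number of \emph{returns} is
\[
g(S)=\#\{j<M:\ j\in S,\ j+1\notin S\}.
\]

Write $\bm\mu(z)$ for the mean outcome vector under continued treatment $z$. The reference based mean of a patient with $Z=z$ and $D=d$ is
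\begin{equation}\label{eq:mean}
\bm\mu(z,d)=\bm\mu(0)+zP_d\{\bm\mu(1)-\bm\mu(0)\}.
\end{equation}
Here $(P_d\bm v)_j=v_j$ for $j<d$. For $j\ge d$, $(P_d\bm v)_j$ is $0$ under J2R and $v_{d-1}$ under CIR. All norms are Euclidean or spectral unless marked otherwise. We have $\|P_d\|^2\le\nu$, where $\nu=1$ for J2R and $\nu=M+1$ for CIR. The estimand is $\theta=E[Y_M\mid Z=1]-E[Y_M\mid Z=0]$.

For $\kappa>1$, let $\mathcal C_\kappa$ be the set of covariance matrices, of any size, with all eigenvalues in $[1/\kappa,1]$. Up to the unit of measurement, these are the matrices with condition number at most $\kappa$.

\section{Assumptions}
The assumptions below are used for the results on the treatment effect estimator. The results on the error of an imputed value involve only a covariance matrix and a set of missed visits.

\begin{assumption}[Correct model and non-informative missingness]
$\bm Y=\bm\mu(Z,D)+\bm U$, where $\bm U\sim N(\bm 0,\Sigma)$ is independent of $(Z,D,S)$ and $\Sigma\in\mathcal C_\kappa$.
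\end{assumption}

\begin{assumption}[Complete on-treatment data]
$S\subseteq\{D,\ldots,M\}$.
\end{assumption}

These two assumptions favour SLR. Its regressions use only on-treatment data, so they are correctly specified and are fitted to fully observed histories. Off-treatment attendance can follow any pattern.

\begin{assumption}[Positivity]
For some $p>0$, $\Pr(D=M+1\mid Z)\ge p$ and $\Pr(M\notin S\mid Z,D)\ge p$ almost surely.
\end{assumption}

Thus every regression is fitted to a fixed share of its arm, and the final outcome is sometimes observed in every discontinuation group.

\section{CMI based on SLR}
In our setting the estimator of \cite{Yiu} is as follows. For each $z$ and $j$, regress $Y_j$ on $Y_0,\ldots,Y_{j-1}$ among patients with $Z=z$ and $D>j$. Call the intercept $\hat\alpha_j(z)$ and the slopes $\hat B_{jl}(z)$. Replacing all off-treatment outcomes successively by fitted values and averaging over the arm gives $\hat{\bm\mu}(z)$. Least squares residuals sum to zero, so
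\begin{equation}\label{eq:muhat}
\hat\mu_j(z)=\hat\alpha_j(z)+\sum_{l<j}\hat B_{jl}(z)\hat\mu_l(z).
\end{equation}
Define $\hat{\bm\mu}(z,d)$ by substitution in \eqref{eq:mean}. The completed outcomes are $Y_j^*=Y_j$ for $j\notin S$ and
\begin{equation}\label{eq:slr}
Y^*_j=\hat\mu_j(Z,D)+\sum_{l<j}\hat B_{jl}(0)\{Y^*_l-\hat\mu_l(Z,D)\},\qquad j\in S.
\end{equation}
By \eqref{eq:muhat}, this formula covers the rules of \cite{Yiu} for both arms. The estimator $\hat\theta$ is the difference between the arm averages of $Y_M^*$.

We also need the population version of \eqref{eq:slr}. Let $\bm U$ have mean zero and positive definite covariance matrix $\Sigma$. Let $B_{jl}$ ($l<j$) and $\tau_j^2$ be the coefficients and residual variance of the linear regression of $U_j$ on $U_0,\ldots,U_{j-1}$, and put $B_{jl}=0$ for $l\ge j$. For a fixed set $S$, define
\[
U_j^*=U_j\quad(j\notin S),\qquad U_j^*=\sum_{l<j}B_{jl}U^*_l\quad(j\in S),\qquad \Err(\Sigma,S)=E[(U_M-U_M^*)^2].
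\]
So $\Err(\Sigma,S)$ is the mean squared error of SLR at the final visit when all parameters are known. Ignoring the patient's data and imputing the mean would give $\Sigma_{MM}$, which is at most $1$ for $\Sigma\in\mathcal C_\kappa$.

\section{Main results}
Define
\[
\vartheta_2=\sum_{m\in\mathbb Z}\kappa^{-(m+1/2)^2},\qquad \vartheta_3=\sum_{m\in\mathbb Z}\kappa^{-m^2},\qquad k=\frac{\vartheta_2^2}{\vartheta_3^2},\qquad \Gamma=\Gamma(\kappa)=\frac1{k^2}.
\]
The number $k\in(0,1)$ is the elliptic modulus with nome $1/\kappa$, and $k^2$ is the modular lambda function \cite{WW}. Hence $\Gamma>1$ for every $\kappa>1$. Expanding the series gives $\Gamma=\kappa/16+1/2+O(1/\kappa)$ as $\kappa\to\infty$.

\begin{theorem}[The cost of a return]\label{thm:main}
Let $\kappa>1$.
\begin{enumerate}
\item[(a)] For every $M$, every $\Sigma\in\mathcal C_\kappa$ and every $S$, we have $\Err(\Sigma,S)\le39\,\Gamma^{g(S)}$.
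\item[(b)] For every $g\ge0$, with $M=2g+1$ and $S=\{1,3,\ldots,M\}$, there is $\Sigma\in\mathcal C_\kappa$ such that
\[
\Err(\Sigma,S)\ge\frac{\Gamma-1}{\kappa}\,\Gamma^{g}.
\]
\end{enumerate}
\end{theorem}

The pattern in (b) has exactly $g$ returns, so the base $\Gamma$ cannot be improved. The bound in (a) does not depend on the number of visits or on the lengths of the gaps. The next result carries these bounds over to the estimator, with all parameters estimated.

\begin{theorem}[Variance of the treatment effect estimator]\label{thm:var}
Under Assumptions 1--3, with $M$ fixed, $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N(0,V)$. Let $V_0$ be the corresponding variance for the complete data difference in means, and let $\overline\Err=E[\Err(\Sigma,S)]$. Then
\[
4p\,\overline\Err\ \le\ V\ \le\ \Bigl\{\sqrt{V_0}+8\sqrt{\kappa\nu\overline\Err/p}\Bigr\}^2 .
\]
\end{theorem}

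\begin{corollary}\label{cor}
Fix $\kappa>1$ and $0<p\le1/2$. Consider all trials that satisfy Assumptions 1--3 with $\bm\mu(1)=\bm\mu(0)$ and $g(S)\le g$ almost surely. For the J2R estimator, the supremum of $V$ over these trials lies between two positive multiples of $\Gamma^g$, with constants depending only on $\kappa$ and $p$. The lower bound also holds for the CIR estimator.
\end{corollary}

The matrices constructed for Theorem~\ref{thm:main}(b) treat odd and even visits differently. Stationarity slows the growth but does not remove it.

\begin{theorem}[Stationary outcomes]\label{thm:stat}
Let $f$ be an even measurable function on $[-\pi,\pi]$ with $1\le f\le\kappa$, where $\kappa>1$. Put $\Sigma^{(M)}_{jl}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\ii(j-l)\omega}f(\omega)\,d\omega$ for $0\le j,l\le M$. Then
\[
\limsup_{M\to\infty}\ \max_S\ \Err(\Sigma^{(M)},S)^{1/M}\le\coth^2\Bigl(\frac{\pi^2}{2\log\kappa}\Bigr).
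\]
Equality holds if $f=\kappa$ on $|\omega|<\pi/2$ and $f=1$ elsewhere, even when only odd $M$ and $S=\{1,3,\ldots,M\}$ are allowed.
\end{theorem}

The extremal process here is a smooth, band-limited trajectory observed with independent measurement error.

\section{Justification of the main results}
Let $T=\diag(\tau_0,\ldots,\tau_M)^{-1}(I-B)$. This is the unique lower triangular matrix with positive diagonal such that $T^TT=\Sigma^{-1}$. The vector $\bm\varepsilon=T\bm U$ has identity covariance matrix. Write $T_{SS}$ for the principal submatrix indexed by $S$. If $M\notin S$, then $\Err(\Sigma,S)=0$ and we put $\bm h_S=\bm 0$. Otherwise we use the following representation.

\begin{lemma}\label{lem:rep}
Suppose $M\in S$. Let $\bm x$ be the last row of $(T_{SS})^{-1}$, written as a column and extended by zeros outside $S$, and let $\bm h=\bm h_S=T^T\bm x$. Then
\[
U_M-U_M^*=\bm h^T\bm U,\qquad \Err(\Sigma,S)=\|\bm x\|^2=\bm h^T\Sigma\bm h .
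\]
Moreover, $h_M=1$ and $h_j=0$ for all other $j\in S$.
\end{lemma}

\begin{proof}
The recursion says that $T\bm U^*$ vanishes on $S$, while $\bm U-\bm U^*$ vanishes outside $S$. Thus $T_{SS}(\bm U-\bm U^*)_S=\bm\varepsilon_S$, and $U_M-U_M^*=\bm x^T\bm\varepsilon=\bm h^T\bm U$. The entries of $\bm h$ on $S$ form the last row of $(T_{SS})^{-1}T_{SS}$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}
We will interpolate between partial sums of squares of $\bm h$ and of $\bm x$ by an analytic function on a strip. Each run of missed or attended visits increases this function but leaves one of two particular values unchanged. We first construct a linear functional that such a step can raise by at most $\log\Gamma$.

Put $L=\log\kappa$ and $\gamma=\log\Gamma$. Let $\mathcal H$ be the set of functions $\phi$ that are analytic in the strip $|\im s|<\pi$, real on the real line, and satisfy $|\im\phi|\le\pi$. The gradient estimate for bounded harmonic functions gives $|\phi'(s)|\le C/(\pi-|\im s|)$, and hence
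\begin{equation}\label{eq:growth}
\phi(y+\ii v)=O\bigl(1+|y|+|\log(\pi-|v|)|\bigr).
\end{equation}
For $m\ge1$ let $b_m=\coth(mL/2)-1=2/(e^{mL}-1)$. For $m\ge2$ let $c_m=c_{1-m}=b_{m-1}-b_m>0$, so that $\sum_{m\ne0,1}c_m=2b_1$. Define
\begin{align*}
\ell(\phi)&=(1+b_1)\{\phi(L)-\phi(0)\}-2\{\phi'(0)+\phi'(L)\}+\sum_{m\ne0,1}(-1)^mc_m\phi(mL),\\
\Psi(\phi)&=(1+b_1)\{\phi(L)+\phi(0)\}+2\{\phi'(0)-\phi'(L)\}-\sum_{m\ne0,1}c_m\phi(mL).
\end{align*}
The sums run over integers and converge absolutely by \eqref{eq:growth}. The next proof uses the classical method for extremal problems in a strip, in which the extremal function matches the sign of a kernel; compare \cite{Akhiezer}.

\begin{lemma}\label{lem:strip}
$|\ell(\phi)|\le\gamma$ for every $\phi\in\mathcal H$.
\end{lemma}

\begin{proof}
Consider the meromorphic functions
\[
\sigma(s)=\tanh\frac s2\prod_{m\ge1}\tanh\frac{mL-s}2\tanh\frac{mL+s}2,\qquad
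\Theta(s)=\frac{\sigma'(0)}{\sigma(s)}\Bigl\{\coth\frac{s-L}2-\coth\frac s2\Bigr\}.
\]
The function $\sigma$ is odd and satisfies $\sigma(s+L)=-\sigma(s)$ and $\sigma(s+\ii\pi)=1/\sigma(s)$. Its zeros are simple and lie at $L\mathbb Z+2\pi\ii\mathbb Z$. On the real line it has the sign of $\sin(\pi s/L)$. The expression in braces is $O(e^{-|\re s|})$ as $|\re s|\to\infty$.

The poles of $\Theta$ in the strip are the points $mL$. For $m\ne0,1$, the residue of $\phi\Theta$ at $mL$ is $(-1)^mc_m\phi(mL)$. As $s\to0$,
\[
\Theta(s)=-\frac2{s^2}-\frac{1+b_1}s+O(1),\qquad \Theta(L+s)=-\frac2{s^2}+\frac{1+b_1}s+O(1).
\]
Therefore $\ell(\phi)$ is the sum of the residues of $\phi\Theta$. Integrate around the rectangle with sides $\im s=\pm v$ and $\re s=\pm(J+1/2)L$, where $0<v<\pi$, and let the integer $J$ tend to infinity. The vertical sides contribute nothing in the limit. As $\phi\Theta$ commutes with complex conjugation,
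\[
\ell(\phi)=-\frac1\pi\int_{\mathbb R}\im\{(\phi\Theta)(y+\ii v)\}\,dy .
\]
The function
\[
W(y)=-\Theta(y+\ii\pi)=\sigma'(0)\sigma(y)\Bigl\{\tanh\frac y2-\tanh\frac{y-L}2\Bigr\}
\]
is real and integrable, and has the sign of $\sin(\pi y/L)$. For $\pi/2\le v<\pi$ we have $\Theta(y+\ii v)=-W(y)+O\{(\pi-v)e^{-|y|}\}$. With \eqref{eq:growth}, this gives
\begin{equation}\label{eq:dual}
\ell(\phi)=\lim_{v\uparrow\pi}\frac1\pi\int_{\mathbb R}W(y)\im\phi(y+\ii v)\,dy,\qquad\text{so}\qquad|\ell(\phi)|\le\int_{\mathbb R}|W|.
\end{equation}

To evaluate the last integral, we find a function that gives equality. Let $N(s)=\sum_{m\in\mathbb Z}\sech(s/2-mL)$. It is even and $2L$-periodic, and each term has positive real part in the strip. Hence $\phi_*(s)=\log N(s-L)-\log N(s)$ belongs to $\mathcal H$. On the upper boundary,
\[
N(y+\ii\pi)=-\ii\sum_{m\in\mathbb Z}\frac1{\sinh(y/2-mL)}.
\]
This sum is odd, $2L$-periodic and strictly decreasing on $(0,2L)$, so it has the sign of $\sin(\pi y/L)$. It follows that $\im\phi_*(y+\ii v)\to\pi\operatorname{sign}W(y)$ for $y\notin L\mathbb Z$. By \eqref{eq:dual} and dominated convergence, $\ell(\phi_*)=\int|W|$.

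Finally, Jacobi's identities give $N(0)=\vartheta_3^2$ and $N(L)=\vartheta_2^2$. (These are the Fourier series of dn and cn evaluated at zero \cite[Section 22.6]{WW}.) Thus $\phi_*(mL)=(-1)^m\log k=-(-1)^m\gamma/2$, and $\phi_*'(mL)=0$ by symmetry. Substitution gives $\ell(\phi_*)=(1+b_1)\gamma-b_1\gamma=\gamma$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\phi_1,\ldots,\phi_{2g}\in\mathcal H$ are non-negative on $\mathbb R$ and that each vanishes at $0$ or at $L$. If their sum $\Phi$ satisfies $|\Phi'|\le1$ and $|\Phi''|\le1/2$ on $\mathbb R$, then
\[
\Phi(0)+\Phi(L)\le2g\gamma+4+\pi^2/3 .
\]
\end{lemma}

\begin{proof}
If $\phi_i(0)=0$, then $0$ is a minimum and $\phi_i'(0)=0$. Comparing the two definitions gives $\Psi(\phi_i)\le\ell(\phi_i)$. If $\phi_i(L)=0$, then in the same way $\Psi(\phi_i)\le-\ell(\phi_i)$. Lemma~\ref{lem:strip} and linearity give $\Psi(\Phi)\le2g\gamma$.

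Put $\Delta_m=\Phi\{(m+1)L\}-\Phi(mL)$. Summation by parts gives
\[
\Psi(\Phi)=\Phi(0)+\Phi(L)+2\{\Phi'(0)-\Phi'(L)\}-\sum_{m\ge1}b_m(\Delta_m-\Delta_{-m}).
\]
The derivative term is at most $4$ in absolute value. Also
\[
|\Delta_m-\Delta_{-m}|\le\int_0^L|\Phi'(y+mL)-\Phi'(y-mL)|\,dy\le mL^2 .
\]
Since $y/(e^y-1)$ is decreasing, $\sum_{m\ge1}b_mmL^2\le2\int_0^\infty y/(e^y-1)\,dy=\pi^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume $M\in S$, write $g=g(S)$, and take $\bm x$ and $\bm h$ from Lemma~\ref{lem:rep}. Let $\Omega=\Sigma^{-1}$, whose eigenvalues lie in $[1,\kappa]$. A subscript $[j]$ denotes restriction of a vector or matrix to the indices $j,\ldots,M$. Because $T$ is lower triangular, $\bm h_{[j]}=T_{[j]}^T\bm x_{[j]}$ and $\Omega_{[j]}=T_{[j]}^TT_{[j]}$. Hence
\begin{equation}\label{eq:xh}
\|\bm x_{[j]}\|^2=\bm h_{[j]}^T(\Omega_{[j]})^{-1}\bm h_{[j]}\le\|\bm h_{[j]}\|^2 .
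\end{equation}
Define
\[
G(s)=e^{s/2}(\Omega-I)+e^{-s/2}(\kappa I-\Omega),\qquad F_j(s)=\bm h_{[j]}^T\{G(s)_{[j]}\}^{-1}\bm h_{[j]} .
\]
This is a form of the quadratic $K$-functional used in the interpolation of Hilbert spaces \cite{Ameur}. We need three properties.

First, $G(s)$ is positive definite for real $s$. So $F_j(s)$ is the maximum of $2\bm h^T\bm v-\bm v^TG(s)\bm v$ over real vectors $\bm v$ supported on $\{j,\ldots,M\}$. In particular, $F_j\ge F_l$ on $\mathbb R$ when $j\le l$.

Second, $G(0)=(\kappa-1)I$ and $G(L)=\kappa^{-1/2}(\kappa-1)\Omega$. By \eqref{eq:xh},
\begin{equation}\label{eq:ends}
F_j(0)=\frac{\|\bm h_{[j]}\|^2}{\kappa-1},\qquad F_j(L)=\frac{\sqrt\kappa\,\|\bm x_{[j]}\|^2}{\kappa-1}.
\end{equation}

Third, diagonalizing $\Omega_{[j]}$ shows that $F_j$ is a non-empty finite sum of terms $1/H_i(s)$. Each $H_i$ is a non-zero combination of $e^{s/2}$ and $e^{-s/2}$ with non-negative coefficients. Thus $\re F_j>0$ in the strip, and $\log F_j-\log F_l\in\mathcal H$ for all $j,l$. For real $s$, put $w_i=1/(H_iF_j)$, which sum to one, and $t_i=H_i'/H_i\in[-1/2,1/2]$. As $H_i''=H_i/4$,
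\begin{equation}\label{eq:derivs}
(\log F_j)'=-\sum_iw_it_i\in[-\tfrac12,\tfrac12],\qquad
(\log F_j)''=2\sum_iw_it_i^2-\Bigl(\sum_iw_it_i\Bigr)^2-\tfrac14\in[-\tfrac14,\tfrac14].
\end{equation}

Now divide $\{\min S,\ldots,M\}$ into its $2g+1$ maximal runs of missed or attended visits. Let their first visits be $j_0>j_1>\cdots>j_{2g}=\min S$. For $i=1,\ldots,2g$, put $\phi_i=\log F_{j_i}-\log F_{j_{i-1}}$. These functions lie in $\mathcal H$ and are non-negative on $\mathbb R$. If the run beginning at $j_i$ is attended, then $\bm x$ vanishes on it, and $\phi_i(L)=0$ by \eqref{eq:ends}. If it is missed, then $\bm h$ vanishes on it because it does not contain $M$, and $\phi_i(0)=0$. By \eqref{eq:derivs}, Lemma~\ref{lem:step} applies to the sum $\Phi=\log F_{j_{2g}}-\log F_{j_0}$.

By Lemma~\ref{lem:rep} and \eqref{eq:xh},
\[
\|\bm x_{[j_0]}\|^2\le\|\bm h_{[j_0]}\|^2=1,\qquad \|\bm h_{[j_{2g}]}\|^2\ge\|\bm x_{[j_{2g}]}\|^2=\Err(\Sigma,S).
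\]
So $\Phi(0)$ and $\Phi(L)$ are both at least $\log\Err(\Sigma,S)$. We conclude that $\Err(\Sigma,S)\le e^{2+\pi^2/6}\,\Gamma^g$, and $e^{2+\pi^2/6}<39$.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}
Let $\varrho=\kappa^{1/4}$, and consider the ellipse $\{(\eta+\eta^{-1})/2:|\eta|=\varrho\}$, whose foci are $\pm1$. Let $c$ be the conformal map from the unit disc onto its interior with $c(0)=0$ and $c'(0)>0$. This map is odd, has real Taylor coefficients, and extends to a homeomorphism of the closures. We use Schwarz's classical formula for its inverse \cite[Chapter VI]{Nehari},
\[
c^{-1}(w)=\sqrt k\,\operatorname{sn}\Bigl(\frac{2K}\pi\arcsin w;\,k\Bigr),
\]
where $k$ is the modulus with nome $\varrho^{-4}=1/\kappa$ and $K$ is its complete elliptic integral. In particular, $c(\pm\sqrt k)=\pm1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The only zeros of $1-c^2$ in the closed disc are simple zeros at $\pm\sqrt k$. There is therefore an even analytic function $u$, continuous on the closed disc, with real coefficients and $u(0)>0$, such that
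\[
u(\zeta)^2(k-\zeta^2)(1-k\zeta^2)=1-c(\zeta)^2 .
\]
Define
\[
A(\zeta)=\begin{pmatrix}(1-k\zeta^2)u(\zeta)&c(\zeta)\\-c(\zeta)&(k-\zeta^2)u(\zeta)\end{pmatrix},\qquad\text{so that}\quad\det A=1 .
\]
On $|\zeta|=1$ we have $|k-\zeta^2|=|1-k\zeta^2|$, so both diagonal entries have squared modulus $|1-c^2|$. Writing $c=(\eta+\eta^{-1})/2$ with $|\eta|=\varrho$, the squared moduli of the four entries sum to
\[
2|c|^2+2|1-c^2|=\tfrac12|\eta+\eta^{-1}|^2+\tfrac12|\eta-\eta^{-1}|^2=\varrho^2+\varrho^{-2}.
\]
The singular values of $A$ on the unit circle are thus $\varrho$ and $1/\varrho$.

Identify a sequence in $\ell^2$ with its power series, and let $A$ act on the pair formed by the even and odd parts of that series. The diagonal entries of $A$ are even and the other entries are odd, so the result is again an even part and an odd part. This defines a real lower triangular operator on $\ell^2$, whose diagonal alternates between $u(0)$ and $ku(0)$. Its norm is at most $\varrho$ by Parseval's identity. The matrix function $A^{-1}$ is analytic with the same parity structure, so the inverse operator is also lower triangular with norm at most $\varrho$.

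Let $T$ be the section of this operator on the indices $0,\ldots,M$. By triangularity, $T^{-1}$ is the same section of the inverse operator. Hence $\|T\|\le\varrho$ and $\|T^{-1}\|\le\varrho$, and $\Sigma'=(T^TT)^{-1}$ has eigenvalues in $[\varrho^{-2},\varrho^2]$.

Define $Q$ by $Q(\zeta^2)=(k-\zeta^2)u(\zeta)$. Then $|Q|\le\varrho$ in the disc and $Q(k)=0$. For $S=\{1,3,\ldots,2g+1\}$, the matrix $T_{SS}$ is the lower triangular Toeplitz matrix of the first $g+1$ coefficients of $Q$. By Lemma~\ref{lem:rep}, $\Err(\Sigma',S)$ is the sum of the squared coefficients of $\Pi$, the Taylor polynomial of $1/Q$ of order $g$. Write
\[
Q(w)\Pi(w)=1+\sum_{i>g}y_iw^i .
\]
Parseval's identity gives $\sum_iy_i^2\le\varrho^2\Err(\Sigma',S)$. Setting $w=k$ and using the Cauchy--Schwarz inequality,
\[
1\le\frac{k^{2g+2}}{1-k^2}\sum_{i>g}y_i^2\le\frac{\varrho^2\,\Err(\Sigma',S)}{(\Gamma-1)\Gamma^g}.
\]
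The matrix $\Sigma=\varrho^{-2}\Sigma'$ lies in $\mathcal C_\kappa$ and has $\Err(\Sigma,S)=\varrho^{-2}\Err(\Sigma',S)\ge(\Gamma-1)\Gamma^g/\kappa$.
\end{proof}

\subsection{The treatment effect estimator}
\begin{proof}[Proof of Theorem~\ref{thm:var}]
By Assumptions 1--3, $\hat B(z)\to B$ in probability. Let $\bm\delta(z)=\hat{\bm\mu}(z)-\bm\mu(z)$, and let $\overline{\bm U}^{(j)}$ be the average of $\bm U$ over patients with $Z=z$ and $D>j$. A fitted regression passes through the sample mean. So \eqref{eq:muhat} says that $\{I-\hat B(z)\}\bm\delta(z)$ and $\{I-\hat B(z)\}\overline{\bm U}^{(j)}$ have the same $j$th entry. Since $\overline{\bm U}^{(j)}=O_p(n^{-1/2})$, the vector $\bm\delta(z)$ equals, up to $o_p(n^{-1/2})$, the average over all patients of
\[
\bm\xi(z)=2\cdot\mathbf 1(Z=z)\,T^{-1}\diag\Bigl\{\frac{\mathbf 1(D>j)}{\Pr(D>j\mid Z=z)}\Bigr\}_{j=0}^M\bm\varepsilon .
\]
The vectors $\bm\xi(0)$ and $\bm\xi(1)$ have mean zero and are uncorrelated. Each has covariance matrix at most $(2/p)\Sigma$ in the positive semidefinite order.

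By \eqref{eq:slr} and Lemma~\ref{lem:rep},
\[
Y_M^*=Y_M-\hat{\bm h}_S^T\bigl[\bm U-\bm\delta(0)-ZP_D\{\bm\delta(1)-\bm\delta(0)\}\bigr],
\]
where $\hat{\bm h}_S$ is $\bm h_S$, a polynomial in the entries of $B$, evaluated at $\hat B(0)$. There are finitely many values of $(Z,D,S)$. Within each value of positive probability, the average of the term in square brackets is $O_p(n^{-1/2})$. Replacing $\hat{\bm h}_S$ by $\bm h_S$ therefore changes $\hat\theta$ by $o_p(n^{-1/2})$. Thus $\hat\theta$ is asymptotically linear, with influence function
\[
\mathcal I=\mathcal I_0-2(2Z-1)\bm h_S^T\bm U+\bm a_0^T\bm\xi(0)+\bm a_1^T\{\bm\xi(1)-\bm\xi(0)\},
\]
where
\[
\mathcal I_0=2(2Z-1)\{Y_M-E[Y_M\mid Z]\},\qquad \bm a_0=2E[(2Z-1)\bm h_S],\qquad \bm a_1=2E[ZP_D^T\bm h_S].
\]
The central limit theorem applies, with $V=E[\mathcal I^2]$ and $V_0=E[\mathcal I_0^2]$.

Write $\|\bm v\|_\Sigma^2=\bm v^T\Sigma\bm v$, so that $\overline\Err=E\|\bm h_S\|_\Sigma^2$. The Cauchy--Schwarz inequality gives $\|\bm a_0\|_\Sigma^2\le4\overline\Err$ and $\|\bm a_1\|_\Sigma^2\le\|\bm a_1\|^2\le2\nu E\|\bm h_S\|^2\le2\kappa\nu\overline\Err$. The last three terms of $\mathcal I$ thus have second moments at most $4\overline\Err$, $8\overline\Err/p$ and $8\kappa\nu\overline\Err/p$. Minkowski's inequality and $2+2\sqrt8<8$ give the upper bound.

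Given $(Z,D,S)$, the variable $\mathcal I$ is affine in $\bm U$. Its coefficient vector is $-2(2Z-1)\bm h_S$ plus a vector that depends only on $(Z,D)$. Hence
\[
V\ge4E\bigl\|\bm h_S-E[\bm h_S\mid Z,D]\bigr\|_\Sigma^2 .
\]
By Assumption 3, $\bm h_S=\bm 0$ with conditional probability at least $p$. So the Cauchy--Schwarz inequality gives $\|E[\bm h_S\mid Z,D]\|_\Sigma^2\le(1-p)E[\|\bm h_S\|_\Sigma^2\mid Z,D]$, and $V\ge4p\overline\Err$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $V_0=4\Sigma_{MM}\le4$. The upper bound follows from Theorems~\ref{thm:main}(a) and \ref{thm:var} with $\nu=1$.

For the lower bound, take $M$ and $\Sigma$ from Theorem~\ref{thm:main}(b), and fix $0<\alpha\le1/2$. In each arm, let a patient discontinue at visit 1 with probability $\alpha$ and otherwise complete treatment. Let a patient who discontinues attend all visits or only the even visits, each with probability $1/2$. Assumption 3 holds with $p=1/2$, so for both J2R and CIR,
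\begin{equation}\label{eq:design}
V\ge\alpha\,\frac{\Gamma-1}\kappa\,\Gamma^g .\qedhere
\end{equation}
\end{proof}

\subsection{Stationary outcomes}
\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Rescaling $f$ does not change the growth rate, so assume $|\log f|\le L/2$. Let $\psi$ be analytic in the unit disc, with $\psi(0)$ real and with real part equal to the Poisson integral of $-\frac12\log f$. Write $e^{\psi(\zeta)}=\sum_{i\ge0}t_i\zeta^i$. The matrices $T$ for different $M$ are sections of one infinite lower triangular matrix, whose entries are bounded by $e^{L/4}$. Szeg\H{o}'s theorem on the convergence of reversed orthonormal polynomials \cite[Theorem 2.4.1]{Simon} gives $T_{j,j-i}\to t_i$ as $j\to\infty$, for every fixed $i$.

For $0<r<1$, put $T^{(r)}_{jl}=r^{j-l}T_{jl}$. Subtract from $T^{(r)}$ the Toeplitz operator with symbol $e^{\psi(r\zeta)}$. The $i$th subdiagonal of the difference is uniformly $O(r^i)$, and its entries tend to zero. The difference is thus a norm convergent sum of compact operators on $\ell^2$, and is compact.

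Let $r_*=\tanh\{\pi^2/(2L)\}$. The conjugate Poisson formula gives, for $|\zeta|=r$,
\[
|\im\psi(\zeta)|\le\frac L4\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{2r|\sin\omega|}{1-2r\cos\omega+r^2}\,d\omega=\frac L\pi\artanh r .
\]
If $r<r_*$, this is less than $\pi/2$, so $\re e^\psi\ge2\eta$ on $|\zeta|=r$ for some $\eta>0$. By compactness there is $J$ such that $\bm v^TT^{(r)}\bm v\ge\eta\|\bm v\|^2$ for all real $\bm v$ supported on indices at least $J$. Every finite principal submatrix on those indices therefore has an inverse of norm at most $1/\eta$. There are only finitely many principal submatrices on the indices below $J$, and all are invertible. As $T^{(r)}$ is bounded, block triangular inversion gives $\|(T^{(r)}_{SS})^{-1}\|\le C$ uniformly over finite sets $S$. The $(M,l)$ entry of this inverse is $r^{M-l}x_l$, so $\Err(\Sigma^{(M)},S)\le C^2r^{-2M}$. Letting $r\uparrow r_*$ proves the inequality.

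For the two-valued density, $\psi(\zeta)=-(L/\pi)\arctan\zeta$. The even part of $e^\psi$ is
\[
Q_1(\zeta^2)=\cosh\Bigl(\frac L\pi\arctan\zeta\Bigr),
\]
which vanishes at $\zeta=\ii r_*$. Choose $r\in(r_*,1)$ such that $Q_1$ has no zero of modulus $r^2$, and let $O$ be the set of all odd positive integers. Then $T^{(r)}_{OO}$ is a compact perturbation of the Toeplitz operator with symbol $Q_1(r^2w)$. This symbol is analytic on the closed disc, with a zero inside the circle and none on it. So $T^{(r)}_{OO}$ is Fredholm of negative index. Its range is a proper closed subspace and must omit some coordinate vector.

The corresponding column of the formal triangular inverse of $T^{(r)}_{OO}$, say column $l$, is therefore not square summable. By Lemma~\ref{lem:rep}, the square of its $M$th entry is at most $r^{2(M-l)}\Err_M$, where $\Err_M=\Err(\Sigma^{(M)},\{1,3,\ldots,M\})$. Hence $\sum_{M\text{ odd}}r^{2M}\Err_M=\infty$ and $\limsup\Err_M^{1/M}\ge r^{-2}$. Letting $r\downarrow r_*$ gives equality.
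\end{proof}

\section{Comparison between SLR and MMRM}
CMI from an MMRM \cite{Wolbers} imputes $Y_M$ by its normal conditional mean given all of the patient's observed outcomes. With known parameters its mean squared error is at most $\Sigma_{MM}$ for every $S$, and it agrees with SLR when $g(S)=0$.

This rule can be computed from the SLR fits without iteration. Use the means $\hat{\bm\mu}(Z,D)$ and the covariance matrix
\[
\hat\Sigma=\{I-\hat B(0)\}^{-1}\diag(\hat\tau_0^2,\ldots,\hat\tau_M^2)\{I-\hat B(0)\}^{-T},
\]
where the $\hat\tau_j^2$ are the residual variances in the control arm. This is the standard factorization for monotone data \cite{Anderson}. The proof of Theorem~\ref{thm:var} applies to this rule too, with $\hat{\bm h}_S$ the coefficient vector of the estimated conditional mean residual and with $\overline\Err\le1$. In the trials of Corollary~\ref{cor}, the resulting J2R estimator thus has asymptotic variance at most $(2+8\sqrt{\kappa/p})^2$, whatever the number of returns. The exponential growth comes from the imputation step \eqref{eq:slr} and not from fitting the model sequentially.

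SLR can also be worse than not imputing. In the null design leading to \eqref{eq:design}, only a fraction $\alpha/2$ of patients miss any visit, and $\alpha$ can be arbitrarily small. Leaving these patients out gives asymptotic variance $4\Sigma_{MM}/(1-\alpha/2)\le16/3$, while the variance of the SLR estimator grows exponentially in $g$.

Growth of the imputation error requires some negative regression coefficients. If all $B_{jl}\ge0$, the expansion $(I-B_{SS})^{-1}=\sum_i(B_{SS})^i$ shows that each entry of $(T_{SS})^{-1}$ lies between zero and the corresponding entry of $T^{-1}$. Lemma~\ref{lem:rep} then gives $\Err(\Sigma,S)\le\Sigma_{MM}$ for every $S$. This covers compound symmetry and first order autoregression with non-negative correlation.

\section{Illustration}
Table~\ref{tab} evaluates the two sharp rates. For a patient who misses every other visit, one return corresponds to two visits, so the rate in Theorem~\ref{thm:stat} has been squared.

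\begin{table}[ht]
\centering
\caption{Worst-case growth factor per return of the imputation mean squared error when every other visit is missed.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Covariance structure&$\kappa=10$&$\kappa=100$&$\kappa=1000$\\
\hline
Unstructured: $\Gamma(\kappa)$&1.25&6.76&63.0\\
Stationary: $\coth^4\{\pi^2/(2\log\kappa)\}$&1.12&2.57&7.06\\
\hline
\end{tabular}
\end{table}

A large error does not require a long trial. Take $M=5$, as in the simulations of \cite{Yiu}, and the Gaussian correlation function $\Sigma_{jl}=q^{(j-l)^2/2}$ with $q=0.8$. This describes smooth trajectories without measurement error, with correlation $0.89$ between adjacent visits. The regression coefficients are those of the Rogers--Szeg\H{o} polynomials \cite[Section 1.6]{Simon}. In terms of Gaussian binomial coefficients,
\[
B_{j,j-i}=-(-\sqrt q)^i\binom ji_q,\qquad \tau_j^2=\prod_{i=1}^j(1-q^i).
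\]
Thus $B_{31}=-1.952$, $B_{51}\approx-2.151$ and $B_{53}\approx-4.410$. For a patient seen at visits 0, 2 and 4,
\[
\Err(\Sigma,\{1,3,5\})=\tau_5^2+B_{53}^2\tau_3^2+(B_{51}+B_{53}B_{31})^2\tau_1^2\approx9.04 .
\]
Imputing the mean gives a mean squared error of $1$. Carrying the last residual forward gives $2(1-\sqrt q)\approx0.21$, and the conditional mean does at least as well as that.

\section{Discussion}
We have determined how fast errors can accumulate when SLR is applied to patients who miss visits and return. The worst case is controlled by the number of returns, and the growth factor per return is exactly $\Gamma(\kappa)$. The effect arises with a correct model, non-informative attendance and consistent regression coefficients, so checks for bias will not reveal it.

The results concern the worst case. The growth is slow for small $\kappa$, and it is absent when all regression coefficients are non-negative. In a given trial, Lemma~\ref{lem:rep} provides a direct check: one triangular solve for each attendance pattern estimates $\Err(\Sigma,S)$, which can be compared with $\hat\Sigma_{MM}$. The check seems most relevant when off-treatment patients are moved to a reduced visit schedule, since attending alternate visits is the extremal pattern.

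Our variance results are asymptotic in $n$ for fixed $M$ and concern the unadjusted difference in means. For CIR, the upper bound carries an extra factor $M+1$. We have not treated informative attendance, or missed on-treatment visits, where imputed values would enter the fitted regressions. It also remains open which attendance patterns other than the alternating one attain the rate $\Gamma(\kappa)$.

\end{document}
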